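# A Short Proof of Fast Smoothing for Multivariate Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan (2011) showed that Joachims' regularized risks for the precision/recall break-even point (PRBEP) and for ROCArea can be minimized to accuracy $\epsilon$ in $O^*(\min\{1/\epsilon,\,1/\sqrt{\lambda\epsilon}\})$ iterations, each no more expensive than a sub-gradient. The hard step in their proof is the gradient of the smoothed PRBEP risk, which they obtain from a non-smooth problem in $n$ Lagrange multipliers. We show that this step can be avoided. The labelings admitted by PRBEP are the vertices of a hyperplane slice of the unit cube, and the discrepancy is linear on them. The gradient therefore comes from a Euclidean projection onto that slice, which amounts to finding a zero of one monotone function of one variable. This gives a short, self-contained proof of the full result, for the same smoothed objective and with explicit constants.

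## 1 Background and Introduction

Let $(\mathbf x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, be training examples. Write $\mathcal P$ and $\mathcal N$ for the positive and negative index sets, and $n_+,n_-\ge1$ for their sizes. To train a linear classifier for a measure that depends on the whole sample, Joachims (2005) minimizes

$$J(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w),\qquad\lambda>0. \tag{1}$$

A measure based on the contingency table enters through a discrepancy $\Delta$, with values in $\mathbb R\cup\{-\infty\}$ and finite for some $\mathbf z$:

$$R_{\rm emp}(\mathbf w)=\max_{\mathbf z\in\{-1,1\}^n}\Big[\Delta(\mathbf z,\mathbf y)+\frac1n\sum_{i=1}^n\langle\mathbf w,\mathbf x_i\rangle(z_i-y_i)\Big]. \tag{2}$$

Suppose $\mathbf z$ mislabels $b$ positive and $c$ negative examples. PRBEP takes $\Delta=b/n_+$ when $b=c$, and $\Delta=-\infty$ when $b\ne c$. For ROCArea, with $m=n_+n_-$, the risk is

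$$R_{\rm emp}(\mathbf w)=\frac1m\max_{\mathbf z\in\{-1,1\}^m}\sum_{i\in\mathcal P,\,j\in\mathcal N}\Big[\tfrac12(1-z_{ij})+z_{ij}\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle\Big]. \tag{3}$$

Cutting plane methods solve (1) with $O(1/(\lambda\epsilon))$ sub-gradients (Teo et al., 2010). For either measure a sub-gradient costs $O(np+n\log n)$. Zhang, Saha and Vishwanathan (2011), henceforth ZSV, lowered the number of iterations at the same cost per iteration. Our aim is a simpler proof of their result.

### 1.1 Nesterov's Formulation and the Main Theorem

Assume $\|\mathbf x_i\|\le R$ for all $i$, with $R>0$. Section 2 writes each risk as

$$R_{\rm emp}(\mathbf w)=\max_{(\boldsymbol\beta,r)\in K}\big[r+\langle\boldsymbol\beta,A^\top\mathbf w\rangle\big], \tag{4}$$

where $K\subset[-1,1]^\nu\times\mathbb R$ is a polytope and the $\nu$ columns of $A$ have norm at most $2R/\nu$. Following Nesterov (2005), we smooth (4) to

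$$f(\mathbf w)=\max_{(\boldsymbol\beta,r)\in K}\Big[r+\langle\boldsymbol\beta,A^\top\mathbf w\rangle-\frac\mu2\|\boldsymbol\beta\|^2\Big],\qquad\mu=\frac\epsilon\nu. \tag{5}$$

The bracket is strictly concave in $\boldsymbol\beta$ and increasing in $r$, so it has a unique maximizer $(\boldsymbol\beta^*,r^*)$. First order optimality gives

$$r-r^*+\langle A^\top\mathbf w-\mu\boldsymbol\beta^*,\,\boldsymbol\beta-\boldsymbol\beta^*\rangle\le0\qquad\text{for all }(\boldsymbol\beta,r)\in K. \tag{6}$$

Appendix A shows that $\nabla f(\mathbf w)=A\boldsymbol\beta^*$. It also gives the accelerated gradient method (11), whose only parameters are $R$, $\lambda$ and $\epsilon$.

**Theorem 1** (ZSV, with explicit constants). *Let $R_{\rm emp}$ be (2), for any $\Delta$, or (3). Let $\mathbf w^*$ minimize $J$ and let $\epsilon>0$.*

*(a) The iterates of (11), each using one gradient of $f$, satisfy $J(\mathbf w_k)\le J(\mathbf w^*)+\epsilon$ for every positive integer*

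$$k\ \ge\ \min\left\{\frac{6R\|\mathbf w^*\|}{\epsilon},\ \Big(1+\frac{6R}{\sqrt{\lambda\epsilon}}\Big)\ln\Big(1+\|\mathbf w^*\|\sqrt{\lambda/\epsilon}\Big)\right\}. \tag{7}$$

*(b) For PRBEP and ROCArea, an iteration costs $O(np+n\log n)$.*

This is the rate $O^*(\min\{1/\epsilon,1/\sqrt{\lambda\epsilon}\})$, with no dependence on $n$. The factor $\|\mathbf w^*\|$ also appears in ZSV's bound (their Appendix A). Both measures have $R_{\rm emp}\ge0$ and $R_{\rm emp}(\mathbf 0)\le1$, so for them the logarithm is at most $\ln(1+\sqrt{2/\epsilon})$.

### 1.2 Related Work

ZSV lift (2) to a simplex of dimension $2^n$ and define a function $g$ on the cube by a linear program over that simplex. They prove $g$ convex, introduce $n$ multipliers $\boldsymbol\theta$, and exchange a minimum with a maximum. Their Property 1 then describes and computes the optimal $\boldsymbol\theta$, with the proof and algorithm deferred to two appendices of a technical report. Lemma 1 and a scalar equation replace all of these steps. Our comparison is with the proceedings version. We have not consulted those appendices or the full text of the journal version (Zhang et al., 2012).

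The tools we use are known. Up to reflections, our slice of the cube is a hypersimplex, whose integrality is classical. Projecting onto it is a continuous quadratic knapsack problem, and the breakpoint search in Section 3.1 is the standard method (Helgason et al., 1980; Brucker, 1984).

The closest earlier use is by Saha et al. (2009), who project onto the same slice to train the binary SVM with a bias term. Kar et al. (2014) treat PRBEP as precision at $n_+$. Lyu and Ying (2018) use an identity of Ogryczak and Tamir (2003) to turn a top-$n_+$ surrogate for ROCArea into a hinge loss with a free threshold. Lapin et al. (2016) and Blondel (2019) obtain smooth losses from projections onto related polytopes. Our contribution is to recognize that ZSV's PRBEP subproblem is exactly such a projection.

The ROCArea computation in Section 3.2 is essentially ZSV's. Appendix A is the estimate sequence argument of Nesterov (2005, 2007), in the form with one prox step (Tseng, 2008; Gasnikov and Nesterov, 2016). We include both so that the proof depends on none of the papers cited.

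### 1.3 Notation and Paper Outline

Vector norms are Euclidean, $\|A\|$ is the operator norm, $\mathbf e_i$ is the $i$-th unit vector, and $\operatorname{co}$ denotes the convex hull. Costs count arithmetic operations, square roots and comparisons. Section 2 establishes (4), Section 3 proves Theorem 1(b), and Section 4 records some consequences. Appendix A proves Theorem 1(a).

## 2 Reformulating the Empirical Risk

An affine function has the same maximum on a finite set as on its convex hull. This is all we need to pass from (2) and (3) to (4).

### 2.1 Contingency Table Based Loss

Let $\boldsymbol\delta_{\mathbf z}\in\{0,1\}^n$ indicate the examples that $\mathbf z$ mislabels, so that $z_i-y_i=-2y_i(\boldsymbol\delta_{\mathbf z})_i$. Then (2) has the form (4) with $\nu=n$, with columns $-\frac2ny_i\mathbf x_i$, and with

$$K=\operatorname{co}\big\{(\boldsymbol\delta_{\mathbf z},\Delta(\mathbf z,\mathbf y)):\ \Delta(\mathbf z,\mathbf y)>-\infty\big\}.$$

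ZSV's function $g$ is $g(\boldsymbol\beta)=-\max\{r:(\boldsymbol\beta,r)\in K\}$, so (5) is precisely their smoothed risk. The key observation is that for PRBEP the polytope $K$ can be written down.

**Lemma 1.** *Let $Q=\{\boldsymbol\beta\in[0,1]^n:\langle\mathbf y,\boldsymbol\beta\rangle=0\}$. For PRBEP,*

$$K=\Big\{\Big(\boldsymbol\beta,\ \frac1{2n_+}\sum_i\beta_i\Big):\ \boldsymbol\beta\in Q\Big\}.$$

*Proof.* For $\boldsymbol\beta=\boldsymbol\delta_{\mathbf z}$ we have $\langle\mathbf y,\boldsymbol\beta\rangle=b-c$ and $\sum_i\beta_i=b+c$. So the labelings with finite discrepancy correspond to the integer points of $Q$, and on them $\Delta=\frac1{2n_+}\sum_i\beta_i$.

It remains to see that every vertex of $Q$ is an integer point. If $\boldsymbol\beta\in Q$ has a fractional coordinate $i$, it has a second one $j$, because $\langle\mathbf y,\boldsymbol\beta\rangle$ is an integer. Both points $\boldsymbol\beta\pm\eta(y_i\mathbf e_i-y_j\mathbf e_j)$ lie in $Q$ for small $\eta>0$, so $\boldsymbol\beta$ is not a vertex. ∎

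### 2.2 ROCArea

The sum in (3) is affine in $\mathbf z$. Hence (4) holds with $\nu=m$, with columns $\frac1m(\mathbf x_i-\mathbf x_j)$, and with

$$K=\Big\{\Big(\boldsymbol\beta,\ \frac12-\frac1{2m}\sum_{i,j}\beta_{ij}\Big):\ \boldsymbol\beta\in[-1,1]^m\Big\}.$$

Again (5) is ZSV's smoothed risk, up to the constant $\frac12$ that they drop.

### 2.3 The Norm of $A$

In both cases the columns have norm at most $2R/\nu$. Bounding the operator norm by the Frobenius norm gives

$$\|A\|^2\le4R^2/\nu. \tag{8}$$

With $D=\nu/2$, this is ZSV's estimate $\sqrt D\,\|A\|\le\sqrt2R$. We use the radius only through (8). So, when $A\ne0$, one may replace $R$ throughout by $\sqrt{D/2}\,\|A\|$, which gives the data dependent form of their rate.

## 3 Computing the Gradient Efficiently

Apart from the gradient $A\boldsymbol\beta^*$, a step of (11) costs $O(p)$. The scores $\langle\mathbf w,\mathbf x_i\rangle$ cost $O(np)$, as does any linear combination of the $\mathbf x_i$. To prove Theorem 1(b), it therefore suffices to pass from the scores to the coefficients of the gradient in $O(n\log n)$ time. The arguments below work for every $\mu>0$.

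### 3.1 Contingency Table Based Loss

Consider PRBEP, and put $\mathbf a=A^\top\mathbf w$ and $s_i=\frac1\mu\big(a_i+\frac1{2n_+}\big)$. By Lemma 1, the bracket in (5) equals $-\frac\mu2\|\boldsymbol\beta-\mathbf s\|^2$ plus a constant. Thus $\boldsymbol\beta^*$ is the point of $Q$ nearest to $\mathbf s$.

For $\tau\in\mathbb R$, the point of the cube $[0,1]^n$ nearest to $\mathbf s-\tau\mathbf y$ has coordinates

$$\beta_i(\tau)=\operatorname{median}(0,\ s_i-\tau y_i,\ 1). \tag{9}$$

On $Q$, the squared distances to $\mathbf s$ and to $\mathbf s-\tau\mathbf y$ differ by a constant. Hence $\boldsymbol\beta^*=\boldsymbol\beta(\tau)$ whenever $\boldsymbol\beta(\tau)\in Q$, that is, whenever $\tau$ is a zero of

$$\varphi(\tau)=\sum_iy_i\beta_i(\tau).$$

The function $\varphi$ is continuous and non-increasing. It is affine between consecutive values of the $2n$ breakpoints $y_is_i$ and $y_i(s_i-1)$. It equals $n_+$ at the smallest breakpoint and $-n_-$ at the largest.

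Sort the breakpoints. Binary search, at $O(n)$ per evaluation of $\varphi$, finds consecutive ones with $\varphi(\tau')>0\ge\varphi(\tau'')$. Linear interpolation between them gives an exact zero, and (9) gives $\boldsymbol\beta^*$. The total cost is $O(n\log n)$.

#### 3.1.1 Recovering the multipliers

Theorem 1 does not need ZSV's multipliers, but their Property 1 now follows in a few lines. In our notation, their problem (14) is to minimize over $\boldsymbol\theta\in\mathbb R^n$

$$\mathcal D(\boldsymbol\theta)=\max_{(\boldsymbol\beta,r)\in K}\big[r+\langle\boldsymbol\theta,\boldsymbol\beta\rangle\big]+\max_{\boldsymbol\beta\in[0,1]^n}\Big[\langle\mathbf a-\boldsymbol\theta,\boldsymbol\beta\rangle-\frac\mu2\|\boldsymbol\beta\|^2\Big].$$

**Property 1.** *For any $\Delta$, the vector $\boldsymbol\theta^*=\mathbf a-\mu\boldsymbol\beta^*$ minimizes $\mathcal D$ over $\mathbb R^n$, and it is the unique minimizer in the box $\prod_i[a_i-\mu,a_i]$. For PRBEP it can be computed from $\mathbf a$ in $O(n\log n)$ time.*

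*Proof.* Inserting $(\boldsymbol\beta^*,r^*)$ into both maxima gives $\mathcal D(\boldsymbol\theta)\ge f(\mathbf w)$, with equality exactly when it attains both. For $\boldsymbol\theta$ in the box, the second maximum is attained at $(\mathbf a-\boldsymbol\theta)/\mu$ and nowhere else. So $\boldsymbol\theta^*$, which lies in the box, is the only point there at which $\boldsymbol\beta^*$ attains the second maximum. At $\boldsymbol\theta^*$ the first maximum is also attained, by (6). The running time was shown above. ∎

ZSV's uniqueness claim must be read as uniqueness within the box. For PRBEP with $\mathbf y=(1,-1)$ and $\mathbf a=(-1,-1)$, the non-negative function $\mathcal D$ vanishes on all of $[-1,-\frac12]^2$.

### 3.2 ROCArea Loss

Now put $s_i=\frac1{\mu m}\big(\langle\mathbf w,\mathbf x_i\rangle-\frac{y_i}4\big)$. Problem (5) separates over pairs, and $\beta^*_{ij}=\operatorname{median}(-1,s_i-s_j,1)$. This is an odd function of $s_i-s_j$, so

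$$A\boldsymbol\beta^*=\frac1m\sum_{i=1}^n\gamma_i\mathbf x_i,\qquad\gamma_i=\sum_{j:\,y_j\ne y_i}\operatorname{median}(-1,\ s_i-s_j,\ 1).$$

Sort the $s_j$ within each class and store their prefix sums. Given $i$, binary searches for $s_i-1$ and $s_i+1$ cut the opposite class into three runs, on which the summand is $1$, $s_i-s_j$ and $-1$ respectively. Each run is summed in constant time from its length and the prefix sums. All the $\gamma_i$ therefore cost $O(n\log n)$, which completes the proof of Theorem 1(b). ∎

## 4 Conclusion and Discussion

The PRBEP risk is simple for a structural reason. By Lemma 1 and linear programming duality,

$$R_{\rm emp}(\mathbf w)=\frac2n\min_{\tau\in\mathbb R}\sum_{i=1}^n\max\Big\{0,\ \frac n{4n_+}-y_i\big(\langle\mathbf w,\mathbf x_i\rangle+\tau\big)\Big\}.$$

Up to scaling, this is the ordinary hinge loss with an unregularized bias. The labels interact only through that one scalar, which is why one multiplier can do the work of $n$.

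The sorting in Section 3.1 can also be dropped. Projection onto the intersection of a box and a hyperplane takes $O(n)$ operations (Brucker, 1984), so a PRBEP iteration can be done in $O(np)$ time.

Theorem 1(a) covers every discrepancy, including that of the $F_1$-score. Lemma 1, however, uses the linearity of $\Delta$ on the admissible labelings. Like ZSV, we make no claim about the cost of an $F_1$ gradient.

## A The Smoothing Procedure

Set $L=4R^2/\epsilon$, so that $\|A\|^2/\mu\le L$ by (8).

**Lemma 2.** *We have $f\le R_{\rm emp}\le f+\epsilon/2$. Moreover, if $\boldsymbol\beta^*$ is the maximizer in (5) at $\mathbf w$, then for all $\mathbf h$,*

$$0\le f(\mathbf w+\mathbf h)-f(\mathbf w)-\langle A\boldsymbol\beta^*,\mathbf h\rangle\le\frac L2\|\mathbf h\|^2. \tag{10}$$

*In particular, $\nabla f(\mathbf w)=A\boldsymbol\beta^*$.*

*Proof.* The first claim holds because $0\le\frac\mu2\|\boldsymbol\beta\|^2\le\epsilon/2$ on $K$. For the second, write $\mathbf d=\boldsymbol\beta-\boldsymbol\beta^*$ and expand (5). The middle expression in (10) becomes

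$$\max_{(\boldsymbol\beta,r)\in K}\Big\{\big[r-r^*+\langle A^\top\mathbf w-\mu\boldsymbol\beta^*,\mathbf d\rangle\big]+\big[\langle\mathbf d,A^\top\mathbf h\rangle-\tfrac\mu2\|\mathbf d\|^2\big]\Big\}.$$

Both brackets vanish at $(\boldsymbol\beta^*,r^*)$. The first is never positive, by (6), and the second is at most $\|A^\top\mathbf h\|^2/(2\mu)\le\frac L2\|\mathbf h\|^2$. ∎

We now minimize $J_\mu=f+\frac\lambda2\|\cdot\|^2$. Start from $T_0=0$ and $\mathbf w_0=\mathbf v_0=\mathbf 0$. At step $k$, let $t_k>0$ solve $Lt_k^2=(T_{k-1}+t_k)(1+\lambda T_{k-1})$, put $T_k=T_{k-1}+t_k$, and compute

$$\mathbf u_k=\frac{T_{k-1}\mathbf w_{k-1}+t_k\mathbf v_{k-1}}{T_k},\qquad
\mathbf v_k=-\frac{\sum_{j\le k}t_j\nabla f(\mathbf u_j)}{1+\lambda T_k},\qquad
\mathbf w_k=\frac{T_{k-1}\mathbf w_{k-1}+t_k\mathbf v_k}{T_k}. \tag{11}$$

The sum in $\mathbf v_k$ is kept as a running total.

**Lemma 3.** *For all $k\ge1$ and all $\mathbf w$, we have $J_\mu(\mathbf w_k)\le J_\mu(\mathbf w)+\|\mathbf w\|^2/(2T_k)$.*

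*Proof.* Let $\ell_k(\mathbf w)=f(\mathbf u_k)+\langle\nabla f(\mathbf u_k),\mathbf w-\mathbf u_k\rangle+\frac\lambda2\|\mathbf w\|^2$. This function is convex, and (10) gives

$$\ell_k\le J_\mu\le\ell_k+\tfrac L2\|\cdot-\mathbf u_k\|^2.$$

The quadratic $\psi_k=\frac12\|\cdot\|^2+\sum_{j\le k}t_j\ell_j$ has Hessian $(1+\lambda T_k)I$ and minimizer $\mathbf v_k$. We show by induction that $\psi_k(\mathbf v_k)\ge T_kJ_\mu(\mathbf w_k)$. Both sides vanish for $k=0$. For $k\ge1$,

$$\begin{aligned}
\psi_k(\mathbf v_k)&=\psi_{k-1}(\mathbf v_{k-1})+t_k\ell_k(\mathbf v_k)+\tfrac{1+\lambda T_{k-1}}2\|\mathbf v_k-\mathbf v_{k-1}\|^2\\
&\ge T_{k-1}\ell_k(\mathbf w_{k-1})+t_k\ell_k(\mathbf v_k)+\tfrac{LT_k}2\|\mathbf w_k-\mathbf u_k\|^2\\
&\ge T_k\big(\ell_k(\mathbf w_k)+\tfrac L2\|\mathbf w_k-\mathbf u_k\|^2\big)\ \ge\ T_kJ_\mu(\mathbf w_k).
\end{aligned}$$

The second line uses the induction hypothesis, $J_\mu\ge\ell_k$, the identity $t_k(\mathbf v_k-\mathbf v_{k-1})=T_k(\mathbf w_k-\mathbf u_k)$, and the choice of $t_k$. The third uses the convexity of $\ell_k$. Finally, $\psi_k(\mathbf v_k)\le\psi_k(\mathbf w)\le\frac12\|\mathbf w\|^2+T_kJ_\mu(\mathbf w)$. ∎

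*Proof of Theorem 1(a).* Lemmas 2 and 3 give

$$J(\mathbf w_k)\le J(\mathbf w^*)+\frac\epsilon2+\frac{\|\mathbf w^*\|^2}{2T_k},$$

so it suffices to show that $T_k\ge\|\mathbf w^*\|^2/\epsilon$. By the choice of $t_k$,

$$\sqrt{T_k}-\sqrt{T_{k-1}}\ \ge\ \frac{t_k}{2\sqrt{T_k}}\ =\ \sqrt{\frac{1+\lambda T_{k-1}}{4L}}\ \ge\ \frac{1+\sqrt{\lambda T_{k-1}}}{\sqrt{8L}}.$$

Put $\rho=\sqrt{\lambda\epsilon}/(6R)$, which is at most $\sqrt{\lambda/(8L)}$. Multiplying the last display by $\sqrt\lambda$ shows that $1+\sqrt{\lambda T_k}$ grows by a factor of at least $1+\rho$ per step. Hence

$$1+\sqrt{\lambda T_k}\ \ge\ (1+\rho)^k\ \ge\ \max\big\{1+k\rho,\ e^{k\rho/(1+\rho)}\big\}.$$

The two terms in (7) are the values of $k$ at which the two terms of this maximum reach $1+\|\mathbf w^*\|\sqrt{\lambda/\epsilon}$. Thus (7) implies $T_k\ge\|\mathbf w^*\|^2/\epsilon$. ∎
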